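# Interpolation or Extrapolation: The Limit of Constant-Coefficient Acceleration for Smooth Weakly Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a gradient method with constant coefficients can accelerate nonconvex optimization when the curvature lies between $-\mu$ and $L$ and the initial gap is $\Delta$. With exact gradients, fixed coefficients and $\epsilon\to0$, the best $k$-step Interpolatron needs $\Theta\big((L/k+L^{2/3}\mu^{1/3})\Delta/\epsilon^2\big)$ iterations to find an $\epsilon$-stationary point, in the worst case over all dimensions. The second term is a barrier for every fixed linear multistep method that satisfies the strong root condition. It holds for any memory, any signs of the coefficients, and any deterministic post-processing of the trajectory. All these methods therefore lose a factor of order $(L/\mu)^{1/6}$ or more against the best first-order algorithms. Merely approaching a stationary point is easier. With gradient noise of variance $\sigma^2$, a suitably tuned Interpolatron comes within $\epsilon/(2\mu)$ of an $\epsilon$-stationary point, in mean square, after $O(\sqrt{L\mu}\,\Delta/\epsilon^2+\mu\sigma^2\Delta/\epsilon^4)$ iterations. We also prove nonconvex convergence for all aperiodic mixing coefficients under an explicit bound on the learning rate.

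## 1. Introduction

Training a model usually amounts to solving

$$\min_{x\in\mathbb R^d} f(x)$$

for a nonconvex $f$. For $0<\mu\le L$, let $\mathcal F(\mu,L)$ be the class of differentiable functions, bounded below, for which $f+\frac\mu2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-f$ are convex. Write $\kappa=L/\mu$ and $f^*=\inf f$, and let $\Delta\ge f(x_0)-f^*$. A point is $\epsilon$-stationary if its gradient has norm at most $\epsilon$.

Gradient descent finds such a point in $O(L\Delta/\epsilon^2)$ iterations. Algorithms that solve a sequence of proximal subproblems reduce the factor $L$ to $\sqrt{L\mu}$ (Carmon et al., 2018, up to logarithms; Kong et al., 2019). This is optimal among linear-span methods (Zhou and Gu, 2019).

The methods used in practice are simpler, since they repeat one linear update. With $g_t$ the gradient at $x_t$, the heavy ball (Polyak, 1964) is

$$x_{t+1}=(1+\tau)x_t-\tau x_{t-1}-\beta g_t, \tag{1}$$

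and the method of Nesterov (1983) with constant momentum is

$$x_{t+1}=(1+\tau)(x_t-\beta g_t)-\tau(x_{t-1}-\beta g_{t-1}). \tag{2}$$

Both extrapolate. Xie et al. (2018) proposed Interpolatron, which takes a convex combination of the last $k$ gradient steps instead. They argued from experiments that interpolation is better suited to nonconvex problems. Their analysis treats strongly convex functions, and they left nonconvex convergence open.

Constant coefficients suffice for the optimal order of convergence on strongly convex functions. Some limitations are also known. Goujaud et al. (2023) showed that the heavy ball does not accelerate on that class, and Arjevani and Shamir (2016) showed that time-invariant methods lose acceleration in the absence of strong convexity. On $\mathcal F(\mu,L)$, Rotaru et al. (2022) obtained tight rates for gradient descent. Recent restart-free nonconvex methods assume a Lipschitz Hessian and use random coefficients or velocity control (Hermant et al., 2026; Ushiyama and Sato, 2026). None of these results determines what a fixed linear update can achieve on $\mathcal F(\mu,L)$.

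In this paper we answer that question. Interpolation does accelerate: with suitable weights it is faster than gradient descent by a factor of order $\min\{k,\kappa^{1/3}\}$, and no choice of $k$ nonnegative weights does better. Our main result is that, asymptotically, no fixed scheme satisfying the root condition gains more than order $\kappa^{1/3}$, even with extrapolation and arbitrarily long memory. The optimal gain $\kappa^{1/2}$ is thus out of reach for the whole family. Interpolatron does attain the optimal gain for the weaker task of getting close to an $\epsilon$-stationary point.

Section 2 defines the schemes, and Section 3 explains the ideas and their origins. Section 4 states the results, and Section 5 concludes. The appendices contain the proofs.

## 2. Interpolatron and Stationary Schemes

Given weights $\alpha_j\ge0$ with $\sum_{j=1}^k\alpha_j=1$ and a learning rate $\beta>0$, Interpolatron sets

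$$x_t=\sum_{j=1}^k\alpha_j\,(x_{t-j}-\beta g_{t-j}). \tag{3}$$

Write $A(w)=\sum_j\alpha_jw^j$. The weights are *aperiodic* if $\gcd\{j:\alpha_j>0\}=1$. Our acceleration results use the weights in Algorithm 1.

**Algorithm 1** Interpolatron with cubic weights

> **Input:** window $k$, learning rate $\beta$, initial point $x_0$.
> Set $\alpha_j\propto(j+1)(k+1-j)(k+2-j)$ for $1\le j\le k$, normalized to sum to one.
> Set $x_j=x_0$ and $g_j=0$ for $j<0$.
> **for** $t=1,2,\dots$ **do**
>   Compute a gradient or stochastic gradient $g_{t-1}$ at $x_{t-1}$, and define $x_t$ by (3).
> **end for**

More generally, a *stationary scheme* is a recurrence

$$x_t=\sum_{j=1}^k a_jx_{t-j}-\sum_{j=1}^k b_jg_{t-j} \tag{4}$$

with real coefficients that satisfy the *strong root condition*: $w=1$ is a simple zero of $1-\sum_ja_jw^j$, and there is no other zero in $|w|\le1$. This covers (1) and (2) for $0\le\tau<1$, and (3) for all aperiodic weights.

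Unless stated otherwise, a scheme starts from rest, as in Algorithm 1. Then

$$x_t=x_0-\sum_{j=1}^tu_jg_{t-j},\qquad H(w):=\sum_{j\ge1}u_jw^j=\frac{\sum_jb_jw^j}{1-\sum_ja_jw^j}. \tag{5}$$

The function $K(w)=(1-w)H(w)$ is analytic near the closed unit disc. Hence $u_j$ converges geometrically to the *effective step* $h=K(1)$. For Interpolatron, $H=\beta A/(1-A)$ and $h=\beta/A'(1)$.

## 3. Motivation and Explanation

This section is informal.

First, averaging need not be slow. In Algorithm 1 the recent weights are of order $j/k^2$. If $\beta$ is of order $k^2/L$, the influence $u_j$ of a gradient grows like $j/L$ until it reaches $h\approx k/L$. Thus the method crosses a flat region $k$ times faster than gradient descent.

Averages of long gradient steps appear in convex acceleration (Bubeck et al., 2015; Flammarion and Bach, 2015; Drusvyatskiy et al., 2018). A stability range of order $k^2$ for delayed averages is known in control (Dmitrishin and Khamitova, 2013).

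Second, fast motion has a cost. Suppose the iterates travel along a ravine of slope $\gamma$, at speed $h\gamma$. Negative curvature lets the cross-section of the ravine change by about $\mu(h\gamma j)^2$ over $j$ steps. We show that, for any $0<P<h$, a change of order $j^2/(PL^2)$ sustains a transverse oscillation with gradient norm one. This holds for every stationary scheme, and the oscillation uses up only $P$ units of function value per step. The ravine uses up a further $h\gamma^2\lesssim1/(\mu P^2L^2)$. The two costs balance at $P=\kappa^{1/3}/L$.

The upper bounds use frequency-domain multipliers (Zames and Falb, 1968; Lessard et al., 2016). The lower bound uses rotating trajectories and their duality with multipliers, ideas found in Kharitenko and Scherer (2023), Goujaud et al. (2023), and Pasechnyuk-Vilensky and Takáč (2026). Its key new step is Lemma 8, which bounds every multiplier for every scheme through the Wiener–Hopf factorization of a random walk.

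## 4. Main Results

Gradients are exact except in Theorem 3. The symbols $c_0$ and $k_0$ denote fixed absolute constants, and $c,C$ denote positive absolute constants that may change from line to line.

### 4.1 Convergence for Arbitrary Weights

For aperiodic weights, define

$$S(\alpha)=\sup_{|w|=1,\ w\ne1}\operatorname{Re}\frac{A(w)}{1-A(w)}.$$

This is finite, because the only pole on the circle is simple and $\operatorname{Re}\frac1{1-w}=\frac12$.

**Theorem 1** *Let the weights be aperiodic, $\beta\le1/L$ and $\beta\mu S(\alpha)<1$. For every $f\in\mathcal F(\mu,L)$ and every initial history, Interpolatron satisfies $\sum_t\|\nabla f(x_t)\|^2<\infty$.*

*If $k=2$ and $\alpha_2>\alpha_1>0$, then $S(\alpha)=(\alpha_2-\alpha_1)/(2\alpha_1)$. In that case, whenever $\beta\mu S(\alpha)\ge1$, some $f\in\mathcal F(\mu,L)$ and some history produce a cycle with nonzero gradients.*

For the weights $(0.05,0.95)$ and $(0.1,0.9)$ of Xie et al. (2018), and $\beta\le1/L$, the exact thresholds are thus $\beta\mu=1/9$ and $\beta\mu=1/4$.

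### 4.2 Acceleration by Interpolation

**Theorem 2** *Let $f\in\mathcal F(\mu,L)$, $k_0\le k\le\kappa^{1/3}$ and $\beta=c_0k^2/L$. Algorithm 1 satisfies*

$$\sum_{t\ge k^3}\|\nabla f(x_t)\|^2\le\frac{CL\Delta}{k}.$$

*In particular, it finds an $\epsilon$-stationary point in $O(k^3+L\Delta/(k\epsilon^2))$ iterations.*

For a point $x$, let $x^+=\arg\min_z\{f(z)+\mu\|z-x\|^2\}$. Then $\|\nabla f(x^+)\|=2\mu\|x-x^+\|$. This is the Moreau-envelope measure of near-stationarity (Davis and Drusvyatskiy, 2019).

**Theorem 3** *Let $f\in\mathcal F(\mu,L)$. Suppose that, given the past, $g_t$ has mean $\nabla f(x_t)$ and variance at most $\sigma^2$. Let $\beta=c_0/\mu$ and $T\ge k\ge\max\{k_0,\sqrt\kappa\}$. Algorithm 1 satisfies*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t^+)\|^2\le C\Big(\frac{\mu k\Delta}{T}+\frac{\sigma^2}{k}\Big).$$

For $\epsilon^2\le\mu\Delta$, take $k$ of order $\sqrt\kappa+\sigma^2/\epsilon^2$. The right side is then at most $\epsilon^2$ after

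$$O\big(\sqrt{L\mu}\,\Delta/\epsilon^2+\mu\sigma^2\Delta/\epsilon^4\big)$$

iterations, with one loop and one sample per iteration.

The first term matches the lower bound of Zhou and Gu (2019), since a separate run of $O(\sqrt\kappa\log2\kappa)$ exact steps on the proximal subproblem turns near-stationarity into stationarity. The second matches the lower bound of Arjevani et al. (2023) for $\mu$-smooth functions, on which the two measures agree up to a constant factor.

### 4.3 A Barrier for All Stationary Schemes

An *output rule* is any deterministic map from the record $(x_t,f(x_t),\nabla f(x_t))_{t\le T}$ to a point $\hat x$. It may select an iterate, average the iterates, or extrapolate them with data-driven coefficients as in Anderson (1965).

**Theorem 4** *Fix $0<\mu\le L$ and a stationary scheme started from rest at the origin. There are $d$ and $T_0$, depending on these data, with the following property. For every $T\ge T_0$, every $\Delta>0$ and every output rule, some $f\in\mathcal F(\mu,L)$ on $\mathbb R^d$ with $f(x_0)-f^*\le\Delta$ satisfies*

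$$\|\nabla f(\hat x)\|^2\ge\frac{L^{2/3}\mu^{1/3}\Delta}{2064\,T}.$$

*If the scheme is a $k$-step Interpolatron, the statement also holds with $L\Delta/(64kT)$ on the right.*

Weights with greatest common divisor $p>1$ merely repeat each iterate of an aperiodic Interpolatron $p$ times, so both bounds apply to them too.

Now use Theorem 2 with window $\min\{k,\lfloor\kappa^{1/3}\rfloor\}$, or gradient descent if that number is below $k_0$. Together with Theorem 4, this gives the best factor in front of $\Delta/\epsilon^2$ as $\epsilon\to0$.

| Methods | Best factor |
|---|---|
| Interpolatron with at most $k$ steps | $\Theta(L/k+L^{2/3}\mu^{1/3})$ |
| All stationary schemes | $\Theta(L^{2/3}\mu^{1/3})$ |
| All linear-span methods (known) | $\Theta(L^{1/2}\mu^{1/2})$ |

## 5. Concluding Remarks

Interpolation accelerates smooth weakly convex optimization. With a window of order $\kappa^{1/3}$, it is asymptotically within a constant factor of every stationary scheme. Extrapolation can therefore save memory, but it cannot improve the order of the complexity.

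The lower bound fixes the coefficients before $T$ tends to infinity. It does not cover coefficients that depend on the horizon, vary in time, or are adapted to the gradients during the run. It would be interesting to know how the barrier weakens for periodic schedules as the period grows. We have not computed $c_0$ and $k_0$, and we make no empirical claim for Algorithm 1.

## Appendix A. Proofs of Convergence

We identify $w=e^{-i\omega}$, $|\omega|\le\pi$, with the delay operator on sequences. The symbol $\int$ denotes the average over the unit circle, and $G(w)=\sum_{t\ge0}g_tw^t$. For a sequence, $\|\cdot\|_2$ is the $\ell^2$ norm. We write $f_t=f(x_t)$ and $v_t=x_{t-1}-x_t$. From rest, $v=Kg$.

Define

$$\Psi_{\mu,L}(x,g)=\frac{\|g+\mu x\|^2}{2(L+\mu)}-\frac\mu2\|x\|^2=\frac{\|g\|^2+2\mu\langle g,x\rangle-\mu L\|x\|^2}{2(L+\mu)}.$$

We use the following known result (Taylor et al., 2017; Drori and Shamir, 2020; Rotaru et al., 2022).

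**Lemma 5** *The points, gradients and values of any $f\in\mathcal F(\mu,L)$ satisfy*

$$f_s-f_t\ge\langle g_t,x_s-x_t\rangle+\Psi_{\mu,L}(x_s-x_t,\,g_s-g_t). \tag{6}$$

*Conversely, any finite family of triples satisfying (6) for all ordered pairs comes from some $f\in\mathcal F(\mu,L)$ with $f^*=\min_t\{f_t-\|g_t\|^2/(2L)\}$.*

The Cauchy–Schwarz inequality and $\mu\le L$ give

$$\frac{\|g\|^2}{8L}-\mu\|x\|^2\le\Psi_{\mu,L}(x,g)\le\frac{\|g\|^2}{2L}. \tag{7}$$

We also use the standard bound $\|\nabla f(x)\|^2\le2L(f(x)-f^*)$.

**Proof of Theorem 1** By enlarging the class, we may assume $L=1/\beta$. Fix $T\ge k$. For $t>T$, redefine $g_t=0$ and $f_t=f^*$, and continue $x_t$ by (3). By the upper bound in (7), inequality (6) remains valid for all $0\le s<t$.

Take $s=t-j$, multiply by $\alpha_j$, and sum over $j$ and $t\ge k$. The left side telescopes to a constant independent of $T$.

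On the right side, $x_{t-j}-x_t$ equals $((1-w^j)Hg)_t$ plus a geometrically decaying term determined by the initial history. That term and the omitted times $t<k$ contribute $O(1+\|g\|_2)$, uniformly in $T$. By Parseval's identity, the rest is the integral of $\|G\|^2$ against

$$\operatorname{Re}[(1-A)H]+\operatorname{Re}(1-A)\,\frac{1-2\mu\operatorname{Re}H-\mu L|H|^2}{L+\mu}=\frac{\operatorname{Re}[(1-A)(1+LH)(1-\mu\bar H)]}{L+\mu}.$$

Since $(1-A)(1+LH)=1$, this is at least $(1-\beta\mu S)/(L+\mu)>0$. Hence $\|g\|_2$ is bounded uniformly in $T$.

For $k=2$,

$$\frac1{1-A}=\frac1{1+\alpha_2}\Big(\frac1{1-w}+\frac{\alpha_2}{1+\alpha_2w}\Big).$$

Its real part is largest at $w=-1$, which gives the value of $S$. Suppose $\lambda=1/(\beta S)\le\mu$. Let $f(x)=-\lambda x^2/2$ on $[-1,1]$, continued differentiably with second derivative $L$ outside. Then $(1+\beta\lambda)(\alpha_2-\alpha_1)=1$, so $x_t=(-1)^t$ solves (3). ∎

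For the rest of this appendix we use the cubic weights. Put $\xi=k|\omega|$ and

$$\Omega=1+\frac{k}{(1+\xi)^2}.$$

**Lemma 6** *For suitable $c_0$ and $k_0$, if $k\ge k_0$ and $\beta=c_0k^2/L$, then on the unit circle*

$$\operatorname{Re}K+\frac{|1-w|^2}{16L}\ge\frac{c\,\Omega}{L},\qquad |K|^2\le\frac{Ck\,\Omega}{L^2},\qquad |\operatorname{Im}K|\le\frac{Ck|1-w|\,\Omega}{L}.$$

*Moreover, the Taylor coefficients of $K$ satisfy $\sum_j(k+j)|K_j|\le Ck^2/L$.*

**Proof** By symmetry and continuity, take $0<\omega\le\pi$. Let $p_j=(j+1)(k+1-j)(k+2-j)$ for $0\le j\le k$, and $p_j=0$ otherwise. Then $\alpha_j=p_j/Z$ for $j\ge1$, with $Z\sim k^4/12$.

Let $\rho=(1-A)/(1-w)$. Its coefficients $\rho_j=\sum_{i>j}\alpha_i$ decrease from $1$ to $0$. For $m=0,1,2$, the second differences of $j^m\alpha_j$, extended by zero, have $\ell^1$ norm $O(k^{m-2})$. The sequence $j^m\rho_j$ has total variation $O(k^m)$. Summation by parts bounds the derivatives in $\omega$:

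$$|A^{(m)}|\le\frac{Ck^m}{(1+\xi)^2},\qquad|\rho^{(m)}|\le\frac{Ck^{m+1}}{1+\xi}. \tag{8}$$

Fix an absolute constant $\Lambda\ge6\pi$ such that $|A|\le1/2$ for $\xi\ge\Lambda$. We estimate

$$\operatorname{Re}K=\beta\,\frac{\operatorname{Re}[(1-w)A]-(1-\cos\omega)|A|^2}{|1-A|^2}. \tag{9}$$

*Case $\xi\le\Lambda$.* For $a\in\{0,\frac12\}$, uniformly in $\xi\in(0,\Lambda]$ as $k\to\infty$,

$$\frac1\xi\sum_j\alpha_j\sin((j+a)\omega)\to\frac{12}\xi\int_0^1x(1-x)^2\sin(\xi x)\,dx=\frac{24\,[\xi(2+\cos\xi)-3\sin\xi]}{\xi^5}.$$

The limit tends to $2/5$ at zero. It is positive elsewhere, because $\xi-3\sin\xi/(2+\cos\xi)$ has derivative $(1-\cos\xi)^2/(2+\cos\xi)^2$. So for large $k$ we have $c\xi\le|1-A|\le\xi$ and

$$\operatorname{Re}[(1-w)A]=2\sin\tfrac\omega2\sum_j\alpha_j\sin((j+\tfrac12)\omega)\ge c\xi^2/k.$$

The subtracted term in (9) is at most $\xi^2/k^2$. Thus $\operatorname{Re}K\ge c\beta/k$.

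*Case $\xi\ge\Lambda$.* Let $d_j=p_j-p_{j-1}$. The second difference $d_{j-1}-2d_j+d_{j+1}$ equals $6$ for $1\le j\le k+1$, equals $-2(k+1)$ for $j=k+2$, and vanishes afterwards. Two summations by parts give

$$\sum_{j\ge0}d_j\cos j\omega=\frac{p_0}2+\frac{6\sum_{j=1}^{k+1}(1-\cos j\omega)-2(k+1)(1-\cos(k+2)\omega)}{|1-w|^2}.$$

The numerator is at least $2k-6\pi/\omega\ge k$. Since $Z(1-w)A=\sum_jd_jw^j-p_0(1-w)$,

$$\operatorname{Re}[(1-w)A]\ge\frac c{k^2}+\frac c{k\xi^2}-\frac{C|1-w|^2}{k^2}.$$

The subtracted term in (9) is $O(k^{-2}\xi^{-2})$ and is absorbed for large $k$. Also $\frac12\le|1-A|\le2$. Choosing $c_0$ small proves the first claim in both cases.

The two cases also give $|\rho|\ge ck/(1+\xi)$. From $K=\beta A/\rho$ and (8),

$$|K^{(m)}|\le\frac{Ck^{m+1}}{L(1+\xi)},\qquad m=0,1,2.$$

The second claim is the case $m=0$. The third follows from $m=0$ when $\xi\ge1$, and from $m=1$ and $\operatorname{Im}K(1)=0$ when $\xi\le1$. Finally, Parseval's identity gives $\sum_j(1+j/k)^4K_j^2\le Ck/L^2$, and the last claim follows by Cauchy–Schwarz. ∎

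**Lemma 7** *Let $k_0\le k\le\sqrt\kappa$ and $\beta=c_0k^2/L$, with noise as in Theorem 3. For $T\ge1$ and $G_T=\sum_{t=0}^Tg_tw^t$,*

$$\mathbb E\int\Omega\|G_T\|^2+L\,\mathbb E(f_T-f^*)\le C(L\Delta+\sigma^2T).$$

**Proof** Write $\nabla_t=\nabla f(x_t)$. Since $v_t$ is determined before $g_t$ is drawn, $\mathbb E\langle\nabla_t,v_t\rangle=\mathbb E\langle g_t,v_t\rangle$. Also $\mathbb E\|\nabla_t-\nabla_{t-1}\|^2\ge\frac12\mathbb E\|g_t-g_{t-1}\|^2-2\sigma^2$. Summing (6) with $s=t-1$ and using (7) gives

$$\mathbb E\sum_{t=1}^T\Big[\langle g_t,v_t\rangle+\frac{\|g_t-g_{t-1}\|^2}{16L}-\mu\|v_t\|^2\Big]\le f_0-\mathbb Ef_T+\frac{\sigma^2T}{4L}.$$

Set $g_t=0$ for $t>T$, continue $v=Kg$, and extend the sum to all $t$. This adds at most $(\|g_0\|^2+\|g_T\|^2)/(16L)$. Therefore

$$\mathbb E\int\Big[\operatorname{Re}K+\frac{|1-w|^2}{16L}-\mu|K|^2\Big]\|G_T\|^2+\frac78\,\mathbb E(f_T-f^*)\le\frac98\Delta+\frac{\sigma^2T}L.$$

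By Lemma 6 and $\kappa\ge k^2$, we have $\mu|K|^2\le C\Omega/(kL)$. After enlarging $k_0$, the bracket is at least $c\,\Omega/L$. ∎

**Proof of Theorem 2** Lemma 7 with $\sigma=0$ and $T\to\infty$, together with Lemma 6, gives

$$\|g\|_2^2\le\int\Omega\|G\|^2\le CL\Delta,\qquad\|v\|_2^2\le\frac{Ck\Delta}L,\qquad f_t-f^*\le C\Delta. \tag{10}$$

To gain the factor $k$, we also compare each iterate with later ones. Let $\theta=c_1/k$ for a small absolute constant $c_1$. Put $r=1-\theta$, $m_j=\theta^2r^{j-1}$, and

$$B=1-\sum_{i\ge1}\theta r^{i-1}w^{-i}=\frac{1-\bar w}{1-r\bar w},\qquad Q=BK,\qquad e_t=f_t-\sum_{i\ge1}\theta r^{i-1}f_{t+i}.$$

Add (6) for $s=t-1$ to the sum over $j\ge1$ of $m_j$ times (6) for $s=t+j$. Since $\sum_{j\ge i}m_j=\theta r^{i-1}$, inequality (7) gives, for $t\ge1$,

$$\langle g_t,(Qg)_t\rangle+\frac{\|g_t-g_{t-1}\|^2}{8L}\le e_{t-1}-e_t+\mu R_t, \tag{11}$$

where $R_t=\|v_t\|^2+\sum_jm_j\|x_{t+j}-x_t\|^2$. By (10) and $k^3\le\kappa$,

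$$\mu\sum_tR_t\le\mu\Big(1+\sum_jj^2m_j\Big)\|v\|_2^2\le\frac{Ck^2\Delta}\kappa\le\frac{C\Delta}k.$$

Also $f_t-f_{t-1}\to0$, and hence $e_t\to0$.

Direct calculation gives

$$\tfrac12|B|^2\le\operatorname{Re}B\le2,\qquad|\operatorname{Im}B|\le\frac{\theta|B|^2}{|1-w|}.$$

If $c_1$ is small enough, Lemma 6 therefore yields

$$\operatorname{Re}Q+\frac{|1-w|^2}{8L}\ge\operatorname{Re}B\,\Big(\operatorname{Re}K+\frac{|1-w|^2}{16L}\Big)-|\operatorname{Im}B|\,|\operatorname{Im}K|\ge\frac{c|B|^2}L.$$

Let $g^s$ equal $g$ at times $t>s$ and zero otherwise. Sum (11) over $t>s$ and apply Parseval's identity to $g^s$:

$$\frac cL\|Bg^s\|_2^2\le e_s+\frac{C\Delta}k+\frac{\|g_{s+1}\|^2}{8L}+\sum_{t>s\ge t'}|Q_{t-t'}|\,\|g_t\|\,\|g_{t'}\|.$$

Now sum over $0\le s<k^3$. The terms $e_s$ telescope to at most $C\Delta/\theta$. The third terms sum to at most $C\Delta$. The last terms sum to at most $\|g\|_2^2\sum_j|j||Q_j|$. This is at most $Ck^2\Delta$ by Lemma 6, because $\sum_j|B_j|=2$ and $\sum_j|j||B_j|=1/\theta$. Dividing by $k^3$, we find an $s<k^3$ with $\|Bg^s\|_2^2\le CL\Delta/k$.

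The filter $B$ looks only forward in time, so $g_t=(Bg^s)_t+((1-B)g)_t$ for $t>s$. Finally,

$$|1-B|^2=\frac{\theta^2}{|1-rw|^2}\le \frac{C\,\Omega}{k},$$

so (10) gives $\|(1-B)g\|_2^2\le CL\Delta/k$. ∎

**Proof of Theorem 3** By enlarging the class, we may assume $L=\mu k^2$, so that $\beta=c_0k^2/L$. Set $g_t=0$ for $t>2T$. Lemma 7 gives $\mathcal E:=\mathbb E\int\Omega\|G\|^2\le C(L\Delta+\sigma^2T)$.

Fix $t<T$, and put $y=x_t-x_t^+$ and $\delta_j=x_{t+j}-x_t$. Since $\nabla f(x_t^+)=2\mu y$, weak convexity gives

$$\langle\nabla_{t+j}-2\mu y,\ y+\delta_j\rangle\ge-\mu\|y+\delta_j\|^2.$$

Equivalently, $\mu\|y\|^2\le\langle\nabla_{t+j},y+\delta_j\rangle+\mu\|\delta_j\|^2$. Average over $1\le j\le k$ and apply Young's inequality:

$$\mu^2\|y\|^2\le\Big\|\frac1k\sum_j\nabla_{t+j}\Big\|^2+\frac{2\mu}k\sum_j\langle\nabla_{t+j},\delta_j\rangle+\frac{2\mu^2}k\sum_j\|\delta_j\|^2.$$

Take expectations and sum over $t<T$. A moving sum of length at most $k$ has a symbol whose squared modulus is at most $Ck\,\Omega$. Also $\mathbb E\|v\|_2^2\le Ck\mathcal E/L^2$. We bound the three terms in turn.

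- The first contributes at most $C\mathcal E/k+2\sigma^2T/k$.
- In the second, $\nabla_{t+j}$ may be replaced by $g_{t+j}$ in expectation. Since $\sum_j\langle g_{t+j},\delta_j\rangle=-\sum_{i=1}^k\langle\sum_{j=i}^kg_{t+j},v_{t+i}\rangle$, Cauchy–Schwarz bounds its contribution by $C\mu k\mathcal E/L=C\mathcal E/k$.
- The third contributes at most $2\mu^2k^2\,\mathbb E\|v\|_2^2\le C\mathcal E/k$.

The total is at most $C(\mu k\Delta+\sigma^2T/k)$. ∎

## Appendix B. Proof of the Barrier

Fix a stationary scheme. Let $\hat H=H+1/L$, and define

$$\Phi_\omega(j)=\operatorname{Re}[(1-w^j)\hat H(w)],\qquad j\in\mathbb Z.$$

This extends continuously to $\omega=0$, with $\Phi_0(j)=hj$. Moreover, $|\Phi_\omega(j)|\le b|j|$, where $b=\max_{|w|=1}|(1-w)\hat H|$.

**Lemma 8** *Let $(m_j)$ be a finitely supported probability distribution on $\mathbb Z$, with mean $D>0$ and second moment $V$. Then*

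$$\min_\omega\sum_jm_j\Phi_\omega(j)\le\frac{2\sqrt{DV}}L.$$

**Proof** Put $M(w)=1-\sum_jm_jw^j$, so that the sum is $\operatorname{Re}[M\hat H]$. The Wiener–Hopf factorization for the random walk with step law $m$ (Feller, 1971, Sections XII.3 and XVIII.3) states that

$$M(w)=\zeta\,(1-\chi_+(w))\,(1-\chi_-(1/w)),\qquad\zeta>0.$$

Here $\chi_+$ and $\chi_-$ are the generating polynomials of the absolute values of the strict ascending and descending ladder heights. They have nonnegative coefficients and no constant term. Since $D>0$, we have $\chi_+(1)=1$ and $q:=1-\chi_-(1)>0$.

Let $\ell=\chi_-'(1)$, and let $n_1,n_2\ge1$ be the first two moments of the ascending height. Substituting $w=e^{-s}$ and expanding to second order in $s$ gives

$$D=\zeta qn_1\ge\zeta q,\qquad V=\zeta(qn_2+2n_1\ell)\ge\zeta(q+2\ell). \tag{12}$$

Let $W=1/(1-\chi_-)=\sum_{n\ge0}W_nw^n$. On the unit circle,

$$M\hat H|W|^2=\zeta(1-\chi_+)\hat HW.$$

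The right side is analytic near the closed disc, because $1-\chi_+$ cancels any pole at $1$. Its value at zero is $\zeta/L$. Averaging over the circle gives

$$\min_\omega\operatorname{Re}[M\hat H]\le\frac{\zeta}{L\sum_nW_n^2}. \tag{13}$$

The coefficients $W_n$ are nonnegative, with $\sum_nW_n=1/q$ and $\sum_nnW_n=\ell/q^2$. By Markov's inequality, at least half of their mass lies in $0\le n\le2\ell/q$. Cauchy–Schwarz and (12) give

$$\sum_nW_n^2\ge\frac1{4q(q+2\ell)}\ge\frac{\zeta^2}{4DV}.$$

Since $W_0=1$, this sum is at least one, and hence at least its own square root. Thus $\sum_nW_n^2\ge\zeta/(2\sqrt{DV})$. Substitute this into (13). ∎

**Lemma 9** *Suppose $h>P>0$ and $P\eta L^2>1$. There is a finitely supported probability measure $\nu$ on $(0,\pi]$ such that*

$$\int\Phi_\omega(j)\,d\nu(\omega)\le Pj+\eta j^2\qquad\text{for all }j\in\mathbb Z. \tag{14}$$

**Proof** Let $J=\lceil(b+P)/\eta\rceil$. The inequality is automatic for $j=0$ and for $|j|>J$. It suffices to satisfy the remaining inequalities strictly with a probability measure on $[0,\pi]$. By continuity, that measure can then be replaced by a finitely supported one on $(0,\pi]$.

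Suppose no such measure exists. Then the convex hull of the vectors $(\Phi_\omega(j)-Pj-\eta j^2)_{0<|j|\le J}$ misses the open negative orthant. Separation gives a probability vector $m$, with mean $D$ and second moment $V>0$, such that

$$\sum_jm_j\Phi_\omega(j)\ge PD+\eta V\qquad\text{for all }\omega.$$

Negative $\omega$ are included, since $\Phi_{-\omega}=\Phi_\omega$. At $\omega=0$ the inequality reads $(h-P)D\ge\eta V$, so $D>0$. But then

$$PD+\eta V\ge2\sqrt{P\eta DV}>2\sqrt{DV}/L,$$

contradicting Lemma 8. ∎

Call an infinite sequence of triples $(x_t,g_t,f_t)_{t\ge0}$ in a finite-dimensional space a *run of cost $\Pi$* if:

- it obeys the scheme from rest at the origin;
- it satisfies (6) for all ordered pairs;
- the norms $\|g_t\|$ are bounded and at least one;
- $f_0-f_t\le\Pi t+O(1)$.

A linear function of slope one gives a run of cost $\max\{h,0\}$.

**Lemma 10** *Suppose $h>0$, $\eta>0$ and $P\ge0$. If a finitely supported probability measure on $(0,\pi]$ satisfies (14), there is a run of cost $P+64\eta/(\mu h)$.*

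**Proof** Both sides of (6) are additive over orthogonal components. We build a one-dimensional ravine and an oscillation orthogonal to it. Let $\gamma=8\sqrt{\eta/\mu}/h$, and let $N$ be a large integer. In the two constructions, implied constants do not depend on $N$, $s$ or $t$.

*The ravine.* Let the gradient $\gamma_t$ equal $\gamma+1$ for $t\le2N$, decrease linearly to $\gamma$ at $t=3N$, and then remain constant. Let $z_t$ be the positions produced by the scheme. The coefficients of $K$ decay geometrically and sum to $h$. Hence, for some $r<1$,

$$z_{t-1}-z_t=h\gamma_t+O(r^t+1/N).$$

For large $N$, this is at least $3h\gamma/4$ after a number of steps independent of $N$. Enlarging $N$ again, we get

$$z_s-z_t\ge\tfrac12h\gamma(t-s)\qquad\text{whenever }s<t\text{ and }t>N.$$

By linear interpolation of the slopes, there is therefore a convex function $\varphi$ with $\varphi'(z_t)=\gamma_t$ whose derivative is $O(1/N)$-Lipschitz. Take $N$ so large that this constant is at most $\mu/5$, and assign the values $\varphi(z_t)$. Since $L+\mu\ge2\mu$,

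$$\Psi_{\mu,L}(z_s-z_t,\gamma_s-\gamma_t)\le\Big(\frac{(6/5)^2}{4}-\frac12\Big)\mu(z_s-z_t)^2\le-\frac\mu8(z_s-z_t)^2.$$

Thus the ravine satisfies (6) for all pairs. When $\max\{s,t\}>N$, it does so with slack at least $\mu h^2\gamma^2(s-t)^2/32=2\eta(s-t)^2$.

*The oscillation.* Let the measure $\nu$ have masses $\nu_l$ at frequencies $\omega_l$. We use one complex coordinate, regarded as a real plane, for each $l$. Let $\lambda_t$ equal $0$ for $t\le N$, increase linearly to $1$ at $t=2N$, and then remain constant. Prescribe the gradients

$$g'_t=\lambda_t\big(\sqrt{\nu_l}\,e^{i\omega_lt}\big)_l.$$

Let $x'_t$ be the resulting positions, and put $y_t=x'_t-g'_t/L$. For fixed $\omega\in(0,\pi]$, summation by parts gives

$$\sum_{s\le t}\lambda_se^{i\omega s}=\frac{\lambda_te^{i\omega t}}{1-e^{-i\omega}}+O(1/N).$$

The coefficients of $\hat H-h/(1-w)$ decay geometrically, so

$$y_t=-\lambda_t\big(\sqrt{\nu_l}\,\hat H(e^{-i\omega_l})\,e^{i\omega_lt}\big)_l+O(1/N).$$

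Assign the values $f'_t=F_t+\|g'_t\|^2/(2L)$, where $F_t=-P\sum_{n\le t}\lambda_n^2$. By the upper bound in (7), the oscillation violates (6) by at most $\langle g'_t,y_s-y_t\rangle-(F_s-F_t)$. For $j=t-s\ne0$, this quantity equals

$$\lambda_t^2\Big(\int\Phi_\omega(j)\,d\nu(\omega)-Pj\Big)+O(j^2/N).$$

By (14), it is at most $2\eta j^2$ for large $N$. The ravine's slack covers this when $\max\{s,t\}>N$. For all other pairs the oscillation is zero.

Fix such an $N$ and combine the two components, adding their values. The ravine's gradient has norm at least one until time $2N$, and the oscillation's gradient has norm one afterwards. The total value decreases by $(P+h\gamma^2)t+O(1)$, and $h\gamma^2=64\eta/(\mu h)$. ∎

**Lemma 11** *Every stationary scheme has a run of cost $129\kappa^{1/3}/L$. Every aperiodic $k$-step Interpolatron has a run of cost $4k/L$.*

**Proof** Let $P=\kappa^{1/3}/L$. If $h\le P$, use the linear function. Otherwise apply Lemmas 9 and 10 with $\eta=2/(PL^2)$. The cost is at most $P+128/(\mu P^2L^2)=129P$.

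Now consider Interpolatron. If $\beta\le2/L$, then $h\le2/L$ and the linear function suffices. If $\hat H(w)$ is real and nonpositive at some $w\ne1$ on the circle, then $\Phi_\omega(j)\le0$ for all $j$. Lemma 10 with $P=0$ and small $\eta$ then gives an arbitrarily small cost.

In the remaining case, the image of the circle under $A$ misses the ray $(-\infty,-1/(\beta L-1)]$. By the argument principle, $A$ omits this ray in the disc. In the open disc we also have $|A|<1$. Hence $\operatorname{Re}H>-\beta/2$ there, and $H$ omits $(-\infty,-1/L]$. It follows that

$$\psi=H(H+\beta)=(H+\beta/2)^2-\beta^2/4$$

omits $(-\infty,-\beta/L]$.

The function $4(\beta/L)w/(1-w)^2$ maps the disc conformally onto the complement of that ray, and $\psi(0)=0$. Schwarz's lemma gives

$$\psi(r)\le\frac{4\beta}{L}\,\frac{r}{(1-r)^2},\qquad 0<r<1.$$

Multiplying by $(1-r)^2$ and letting $r\to1$ yields $h^2\le4\beta/L$. Since $\beta=hA'(1)\le hk$, we get $h\le4k/L$, and the linear function again suffices. ∎

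**Proof of Theorem 4** Apply Lemma 11 to the smaller class $\mathcal F(\mu/2,L/2)$. It gives a run of cost $\Pi=258\kappa^{1/3}/L$, or of cost $\Pi=8k/L$ for Interpolatron. Add three unused dimensions. Multiply positions and gradients by $\delta$ and values by $\delta^2$, where $\delta^2=\Delta/(2\Pi T)$.

By Lemma 5, the triples with $t\le T$ come from a function $\tilde f\in\mathcal F(\mu/2,L/2)$ with

$$f_0-\inf\tilde f\le\delta^2(\Pi T+O(1)).$$

Let $\hat x$ be the output on this record, and let $\hat g=\nabla\tilde f(\hat x)$. If $\|\hat g\|\ge\delta/2$, take $f=\tilde f$.

Otherwise $\|g_t-\hat g\|\ge\delta/2$ for every $t$. The definition of $\Psi$ gives

$$\Psi_{\mu/2,L/2}(x,g)-\Psi_{\mu,L}(x,g)\ge\frac{\|g\|^2}{2(L+\mu)}.$$

So, for the class $\mathcal F(\mu,L)$, both inequalities (6) between $(\hat x,\hat g,\tilde f(\hat x))$ and any recorded triple have slack at least $\delta^2/(8(L+\mu))$.

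Choose a unit vector $e$ orthogonal to $\hat x$, $\hat g$, and all $x_t$ and $g_t$. Replacing $\hat g$ by $\hat g+\delta e/2$ increases the right side of each of these inequalities by exactly $\delta^2/(8(L+\mu))$. Lemma 5 now gives an $f\in\mathcal F(\mu,L)$ with the same record, hence the same output, and with $\|\nabla f(\hat x)\|\ge\delta/2$. It also satisfies $f_0-f^*\le\delta^2(\Pi T+O(1))$.

In both cases the $O(1)$ term is independent of $T$, $\Delta$ and the output rule. Thus $f_0-f^*\le\Delta$ for all large $T$, while $\|\nabla f(\hat x)\|^2\ge\Delta/(8\Pi T)$. The two values of $\Pi$ give the two bounds. ∎

## References

D. G. Anderson. Iterative procedures for nonlinear integral equations. *J. ACM*, 1965.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

Y. Arjevani and O. Shamir. On the iteration complexity of oblivious first-order optimization algorithms. *ICML*, 2016.

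S. Bubeck, Y. T. Lee, and M. Singh. A geometric alternative to Nesterov's accelerated gradient descent. arXiv:1506.08187, 2015.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Accelerated methods for nonconvex optimization. *SIAM J. Optim.*, 2018.

D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 2019.

D. Dmitrishin and A. Khamitova. Methods of harmonic analysis in nonlinear dynamics. *C. R. Math.*, 2013.

Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.

D. Drusvyatskiy, M. Fazel, and S. Roy. An optimal first order method based on optimal quadratic averaging. *SIAM J. Optim.*, 2018.

W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, 1971.

N. Flammarion and F. Bach. From averaging to acceleration, there is only a step-size. *COLT*, 2015.

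B. Goujaud, A. Taylor, and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.

J. Hermant, J.-F. Aujol, C. Dossal, L. Huang, A. Rondepierre, and I. Waldspurger. Continuized Nesterov momentum achieves the $O(\varepsilon^{-7/4})$ complexity in smooth nonconvex optimization. arXiv:2602.05504, 2026.

A. Kharitenko and C. Scherer. On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities. 2023.

W. Kong, J. Melo, and R. Monteiro. Complexity of a quadratic penalty accelerated inexact proximal point method for solving linearly constrained nonconvex composite programs. *SIAM J. Optim.*, 2019.

L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.

Y. Nesterov. A method for solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.*, 1983.

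D. Pasechnyuk-Vilensky and M. Takáč. Two answers on heavy-ball dynamics. arXiv:2610.09912, 2026.

B. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.*, 1964.

T. Rotaru, F. Glineur, and P. Patrinos. Tight convergence rates of the gradient method on smooth hypoconvex functions. arXiv:2203.00775, 2022.

A. Taylor, J. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 2017.

K. Ushiyama and S. Sato. A restart-free accelerated algorithm for nonconvex minimization: continuous- and discrete-time analysis. arXiv:2606.30050, 2026.

G. Xie, Y. Wang, S. Zhou, and Z. Zhang. Interpolatron: Interpolation or extrapolation schemes to accelerate optimization for deep neural networks. arXiv:1805.06753, 2018.

G. Zames and P. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 1968.

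D. Zhou and Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. *ICML*, 2019.
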